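# The Slotted Strongly Asynchronous Channel with a Bursty User: A Reliability-Function Formula for Separate Encoding and Single-Letter Formulas for Joint Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user sends $e^{n\nu}$ bursts of length $n$ and rate $R$ in randomly chosen blocks among $e^{n\alpha}$, and the receiver has to recover every location and every message. Shahi, Tuninetti and Devroye stated inner and outer bounds for this model that do not match in general. We consider $R>0$, $0<\nu<\alpha$, and any discrete memoryless channel whose idle output has full support. We determine the capacity region in terms of the reliability function of the synchronous channel under an explicit composition constraint. This formula is not single-letter in general. We make it single-letter for a class of symmetric channels, and for channels with positive entries whenever our single-letter upper bound on the rate is at least an explicit constant times $\nu$. It follows that the earlier inner bound contains points that are not achievable. When the messages may be encoded jointly, we obtain single-letter capacity regions with strong converses, with and without knowledge of the active blocks at the encoder. The results for separate encoding extend to random access with probability $e^{-n\beta}$, $0<\beta<\alpha$.

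## I. Introduction

A sensor that reports rare events is silent almost all the time, yet over its lifetime it sends many short packets. Its receiver must tell packets from noise and also read them. If no packet may be lost, misplaced or misread, then the number of packets limits the rate, just as the timing uncertainty does.

This paper studies that limit in the model of Shahi, Tuninetti and Devroye [1]. There, $K_n=e^{n\nu}$ of $A_n=e^{n\alpha}$ blocks are active, and each active block carries one of $M_n=e^{nR}$ messages over a discrete memoryless channel $Q$. Idle blocks produce noise with law $Q_\star$.

### A. Past Work

Strong asynchronism with a single transmission was introduced in [2], [3]. For that case ($\nu=0$), the capacity in the present model is the positive part of $\max_P\min\{I(P,Q),\,D(Q\|Q_\star|P)-\alpha\}$; see [4]–[6].

The case $R=0$ is settled in [1]. For $R>0$, let $Q_\lambda(\cdot|x)\propto Q_x^\lambda Q_\star^{1-\lambda}$ with $\lambda\in[0,1]$. Theorem 1 of [1] states that a triple with $\nu\le\alpha$ is achievable if, for some $P$ and $\lambda$,
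$$\alpha+R<D(Q_\lambda\|Q_\star|P),\qquad \nu<D(Q_\lambda\|Q|P),\qquad R<I(P,Q).\tag{1}$$
Its converse rules out a composition $P$ if $R>I(P,Q)$ or if, for some $\lambda$,
$$\alpha>D([PQ_\lambda]\|Q_\star)+[I(P,Q_\lambda)-R]^+,\qquad \nu>D(Q_\lambda\|Q|P).\tag{2}$$

Detection and decoding within one block were studied by Wang, Chandar, Chung and Wornell [6], who bounded the false alarm and miss exponents. Weinberger and Merhav found the optimal rule for a given code and derived random coding and expurgated exponents [7], [8]. Lancho, Östman and Durisi [9] gave finite-blocklength bounds. Their converse, like that of [5], divides the false alarm probability among disjoint decoding sets, and we use the same idea.

Khoshnevisan and Laneman [10] obtained achievable rates for a codeword sent in packets separated by noise. Our treatment of joint encoding is also related to capacity per unit cost [11].

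### B. Contributions

Throughout, $R>0$, $0<\nu<\alpha$, the alphabets are finite, and $Q_\star$ has full support. We show:

1. The capacity region of the model of [1] is given exactly by a composition-constrained reliability function (Theorem 1).
2. A single-letter upper bound $\overline C(\alpha,\nu)$ on the rate improves on (2) and is within $\nu$ of the capacity. Above it, the probability of success decays doubly exponentially. The bound is exact for a class of symmetric channels, and for positive channels when $\overline C\ge\kappa\nu$, with $\kappa$ explicit. For positive channels we also determine, up to an equality case, when the capacity is nonzero (Theorem 2).
3. The region (1) is not achievable in general in the model for which it is stated (Example 1). With joint encoding of the messages it becomes achievable, and it can be strictly exceeded. We find the single-letter capacity regions for two kinds of joint encoder (Theorem 3).
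4. Items 1 and 2 hold for the random access model of [1] with $\nu=\alpha-\beta$, when $0<\beta<\alpha$ (Theorem 4).

We do not obtain a single-letter formula for separate encoding at all parameters. Such a formula would determine the reliability function of the binary symmetric channel (BSC) at low rates (Remark 2).

### C. Paper organization

Section II treats the model of [1] with a fixed number of transmissions. Section III treats joint encoding and Section IV random access. Section V concludes. The lemmas are proved in the Appendix.

### D. Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$ and $[a]^+=\max\{a,0\}$. The set of input distributions is $\mathcal P_{\mathcal X}$, the type class of $P$ is $T(P)$, and $N=(n+1)^{|\mathcal X||\mathcal Y|}$. For a channel $V$ we write $V_x=V(\cdot|x)$, and $[PV]$ is its output distribution under $P$. Mutual information and conditional divergence are $I(P,V)$ and $D(V\|Q|P)$. They satisfy
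$$D(V\|Q_\star|P)=I(P,V)+D([PV]\|Q_\star).\tag{3}$$
A channel is *positive* if all its entries are.

Let $\mathcal V(t,P)$ be the set of channels $V$ with $V_x\ll Q_x$ for all $x$ and $D(V\|Q|P)\le t$. Define
$$B(t,P)=\min_{V\in\mathcal V(t,P)}D(V\|Q_\star|P),\qquad J(t,P)=\min_{V\in\mathcal V(t,P)}I(P,V),$$
$$J_r(t,P)=\min_{V\in\mathcal V(t,P)}\big[I(P,V)+D(V\|Q|P)\big]-t.$$
The function $B$ is the hypothesis testing trade-off of [12]. It equals $D(Q_\lambda\|Q_\star|P)$ at $t=D(Q_\lambda\|Q|P)$, for $0<\lambda\le 1$. The functions $J$ and $J_r$ are the sphere-packing and random coding bounds on the rate at error exponent $t$ [13].

All three are nonincreasing in $t$ and continuous in $(t,P)$ for $t>0$. Indeed, $D(V\|Q|P)$ is jointly continuous on the channels considered, convex in $V$, and zero at $V=Q$. Hence $\mathcal V(t,P)$ varies continuously, and Berge's maximum theorem applies. As $t\downarrow0$, we have $B(t,P)\to D(Q\|Q_\star|P)$ and $J(t,P)\to I(P,Q)$.

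## II. System model for separately encoded transmissions and main results

The channel $Q$ has finite alphabets, with $|\mathcal X|\ge2$. The idle symbol $\star\in\mathcal X$ satisfies $Q_\star(y)>0$ for all $y$. Put $M=\lceil e^{nR}\rceil$, $A=\lceil e^{n\alpha}\rceil$ and $K=\lceil e^{n\nu}\rceil$. As in [1], a code operates as follows.

- A set $S\subset[A]$ of $K$ active blocks and $K$ messages in $[M]$ are drawn uniformly and independently.
- Block $i$ has a codebook $\{x_i^n(m):m\in[M]\}$. The $k$-th active block carries its codeword for the $k$-th message. All other blocks carry $\star^n$.
- The decoder observes all $nA$ outputs and estimates $S$ and the messages.

Let $P_c$ be the probability that the whole estimate is correct. A triple is *achievable* if some sequence of codes has $P_c\to1$. We work in
$$\Omega=\{(R,\alpha,\nu):R>0,\ 0<\nu<\alpha\},$$
and the *capacity region* is the closure in $\Omega$ of the achievable triples. Let $C(\alpha,\nu)$ be the supremum of the achievable $R>0$, or $0$ if there is none.

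For $\Pi\subseteq\mathcal P_{\mathcal X}$, let $\varepsilon_n(R,\Pi)$ be the least maximal error probability of an ordinary synchronous code with $\lceil e^{nR}\rceil$ words of length $n$, all having types in $\Pi$. Set it to $1$ if $\Pi$ contains no such type. Define
$$E(R,\Pi)=\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_n(R,\Pi),\qquad \Pi(t,a)=\{P:B(t,P)\ge a\}.$$

**Theorem 1.** *The capacity region is the closure in $\Omega$ of*
$$\mathcal R=\big\{(R,\alpha,\nu)\in\Omega:\ \nu\le E\big(R,\Pi(\nu,\alpha+R)\big)\big\}.\tag{4}$$

Thus synchronization restricts only the compositions of the codewords. Subject to that restriction, one needs a synchronous code with error exponent $\nu$.

*Proof.* We use two lemmas, proved in Appendices A and B. For $x^n$ of type $P$, let $G_t(x^n)$ be the set of $y^n$ whose conditional type $V$ given $x^n$ satisfies $D(V\|Q|P)\le t$.

**Lemma 1.** *Let $x^n\in T(P)$ and $t>0$.*

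*(a) We have $Q(G_t(x^n)^c|x^n)\le Ne^{-nt}$ and $Q_\star^n(G_t(x^n))\le Ne^{-nB(t,P)}$. If $X^n$ is uniform on $T(P)$, then $\mathbb P[y^n\in G_t(X^n)]\le N^2e^{-nJ(t,P)}$ for every $y^n$.*

*(b) For $\eta>0$, $n\ge n_0(\eta,Q)$ and every $\mathcal D\subseteq\mathcal Y^n$,*
$$e^{n(t+\eta)}Q(\mathcal D^c|x^n)+e^{n(B(t,P)+\eta)}Q_\star^n(\mathcal D)\ge\tfrac12 .$$

**Lemma 2.** *Let $p=K/A$. For a given code, define*
$$e_i=\min\sum_{m=1}^M\Big[\frac pM\,Q(\mathcal D_m^c|x_i^n(m))+(1-p)\,Q_\star^n(\mathcal D_m)\Big],\tag{5}$$
*where the minimum is over disjoint sets $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathcal Y^n$. Then every decoder has $P_c\le(A+1)\exp(-\sum_{i=1}^Ae_i)$. This holds for every $M\ge1$.*

**Achievability.** Let $(R,\alpha,\nu)\in\mathcal R$ and $0<\eta<\nu$. We show that
$$(R,\alpha-\eta,\nu-\eta)\ \text{is achievable.}\tag{6}$$

*Codebook.* Every block uses a code attaining $\varepsilon_n=\varepsilon_n(R,\Pi(\nu,\alpha+R))$, with words $x^n(m)$ and decoding sets $\mathcal D_m$.

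*Decoder.* In each block, declare message $m$ if the output lies in $\mathcal D_m\cap G_\nu(x^n(m))$. Declare the block idle if there is no such $m$.

By Lemma 1(a), an active block is misjudged with probability at most $\varepsilon_n+Ne^{-n\nu}\le e^{-n(\nu-o(1))}$. An idle block is misjudged with probability at most $MNe^{-n(\alpha+R)}\le e^{-n(\alpha-o(1))}$. There are $\lceil e^{n(\nu-\eta)}\rceil$ active blocks and at most $\lceil e^{n(\alpha-\eta)}\rceil$ idle ones, so the union bound gives (6).

**Converse.** Fix $(R,\alpha,\nu)\in\Omega$ and $0<4\eta<\min\{R,\nu\}$. We prove the following for all large $n$.

> (∗) If some code has $P_c\ge\exp(-e^{n\eta/2})$, then there is a synchronous code with at least $M/2$ words, maximal error probability at most $e^{-n(\nu-\eta)}$, and all types in $\Pi(\nu-3\eta,\alpha+R-3\eta)$.

By Lemma 2, $\sum_ie_i\le\log(A+1)+e^{n\eta/2}\le2e^{n\eta/2}$. Choose a block $i$ with $Ae_i\le2e^{n\eta/2}$, and sets attaining (5) for it. Then
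$$\frac1M\sum_{m=1}^M\Big[K\,Q(\mathcal D_m^c|x_i^n(m))+(A-K)M\,Q_\star^n(\mathcal D_m)\Big]\le2e^{n\eta/2}.$$
For at least half of the messages, the bracket is at most $4e^{n\eta/2}$. Since $A-K\ge e^{n\alpha}/2$ for large $n$, these messages satisfy
$$Q(\mathcal D_m^c|x_i^n(m))\le e^{-n(\nu-\eta)},\qquad Q_\star^n(\mathcal D_m)\le e^{-n(\alpha+R-\eta)}.$$
Let $P$ be the type of any one of their codewords. Lemma 1(b) with $t=\nu-3\eta$ gives
$$e^{-n\eta}+e^{n(B(\nu-3\eta,P)-\alpha-R+2\eta)}\ge\tfrac12 .$$
Hence $B(\nu-3\eta,P)\ge\alpha+R-3\eta$ for large $n$, which proves (∗).

If $(R,\alpha,\nu)$ is achievable, the hypothesis of (∗) holds for all large $n$. Therefore $(R-\eta,\alpha-2\eta,\nu-3\eta)\in\mathcal R$. Letting $\eta\downarrow0$ completes the proof. ∎

We next evaluate the region. Define
$$\overline C(\alpha,\nu)=\Big[\max_P\min\{J(\nu,P),\,B(\nu,P)-\alpha\}\Big]^+.\tag{7}$$
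Let $\underline C(\alpha,\nu)$ be the same expression with $J_r$ in place of $J$.

For a positive channel whose rows are not all equal, put
$$u=\frac12\max_{x,x',y,y'}\log\frac{Q_x(y)Q_{x'}(y')}{Q_x(y')Q_{x'}(y)},\qquad \kappa=\frac{e^u-1-u}{e^{-u}-1+u}.$$
For a positive channel, let $d(x,x')=-\log\sum_y\sqrt{Q_x(y)Q_{x'}(y)}$. Let $Z(P)$ be the upper concave envelope of $P\mapsto\sum_{x,x'}P(x)P(x')d(x,x')$.

**Theorem 2.** *Let $0<\nu<\alpha$, and evaluate $C$, $\underline C$ and $\overline C$ at $(\alpha,\nu)$.*

*(a) We have $\overline C-\nu\le\underline C\le C\le\overline C$. If $R>\overline C$, there is $\gamma>0$ such that every code of sufficiently large length has $P_c\le\exp(-e^{n\gamma})$.*

*(b) If $Q$ is positive, its rows are not all equal, and $\overline C\ge\kappa\nu$, then $C=\overline C$.*

*(c) If some maximizer $P$ of $B(\nu,\cdot)$ has $[PQ]=Q_\star$, then $C=\overline C=[B(\nu,P)-\alpha]^+$. Such a maximizer exists for every $\nu$ if $Q_\star$ is the average of the other rows and the pairs $(Q_x,Q_\star)$, $x\neq\star$, agree up to permutations of $\mathcal Y$.*

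*(d) Let $Q$ be positive. If some $P$ has $B(\nu,P)>\alpha$ and $Z(P)>\nu$, then $C>0$. If $C>0$, then some $P$ has $B(\nu,P)>\alpha$ and $Z(P)\ge\nu$.*

*Proof.* **(a)** We use [14, Theorems 10.2 and 10.3]. Let
$$E_r(r,P)=\min_V\big\{D(V\|Q|P)+[I(P,V)-r]^+\big\},\qquad E_{sp}(r,P)=\min_{V:I(P,V)\le r}D(V\|Q|P).$$
For $r,\delta>0$, $n\ge n_0(|\mathcal X|,|\mathcal Y|,\delta)$ and every type $P$ of length $n$:

- some code with at least $e^{n(r-\delta)}$ words of type $P$ has maximal error probability at most $e^{-n(E_r(r,P)-\delta)}$;
- every code with at least $e^{n(r+\delta)}$ words of type $P$ has maximal error probability at least $\frac12e^{-n(1+\delta)E_{sp}(r,P)}$.

By the definitions, $J_r(t,P)\ge r$ implies $E_r(r,P)\ge t$, and $J(t,P)\le r$ implies $E_{sp}(r,P)\le t$. Also $J_r(\nu,P)\ge J(\nu,P)-\nu$, so $\underline C\ge\overline C-\nu$.

*Achievability.* Let $0<R<\underline C$. By continuity, there are $\eta>0$ and types $P_n$ such that, for large $n$,
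$$J_r(\nu+2\eta,P_n)\ge R+\eta,\qquad B(\nu+\eta,P_n)\ge\alpha+\eta+R.$$
The first cited bound, with $r=R+\eta$ and $\delta=\eta$, shows that $(R,\alpha+\eta,\nu+\eta)\in\mathcal R$. By (6), $(R,\alpha,\nu)$ is achievable.

*Converse.* Suppose that the doubly exponential bound fails at a rate $R>0$ for every $\gamma>0$. Then, for each small $\eta$, the conclusion of (∗) holds for infinitely many $n$. For large such $n$, the code in (∗) has at least $e^{n(R-\eta)}$ words of one type $P$.

Apply the second cited bound with $r=R-2\eta$, and with $\delta\le\eta$ so small that $(1+\delta)(\nu-3\eta)\le\nu-2\eta$. If $J(\nu-3\eta,P)\le R-2\eta$, the error probability would be at least $\frac12e^{-n(\nu-2\eta)}$, contradicting (∗). Hence
$$\min\{J(\nu-3\eta,P),\,B(\nu-3\eta,P)-\alpha\}\ge R-3\eta.$$
As $\eta\downarrow0$, continuity and compactness give $R\le\overline C$.

**(b)** The following lemma is proved in Appendix C.

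**Lemma 3.** *If $Q$ is positive, its rows are not all equal, and $J(\nu,P)\ge\kappa\nu$, then $J_r(\nu,P)=J(\nu,P)$.*

A maximizer $P$ in (7) has $J(\nu,P)\ge\overline C\ge\kappa\nu$. Hence $\underline C=\overline C$.

**(c)** By data processing, $D([PV]\|Q_\star)=D([PV]\|[PQ])\le D(V\|Q|P)$. With (3) and $\nu<\alpha$, this gives $J_r(\nu,P)\ge B(\nu,P)-\alpha$. Thus $\underline C\ge[B(\nu,P)-\alpha]^+\ge\overline C$.

In the symmetric case, $b(t)=\min\{D(v\|Q_\star):D(v\|Q_x)\le t\}$ is the same convex nonincreasing function for every $x\ne\star$. Choosing each row of $V$ within divergence $\nu$ of $Q_x$, with $V_\star=Q_\star$, shows that $B(\nu,P)\le b(\nu)$ for all $P$. By Jensen's inequality, equality holds when $P(\star)=0$. So the uniform distribution on $\mathcal X\setminus\{\star\}$ is a maximizer, and its output distribution is $Q_\star$.

**(d)** *Achievability.* Write $P=\sum_jw_jP_j$, a finite mixture, and choose $\eta>0$ such that
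$$\sum_jw_j\sum_{x,x'}P_j(x)P_j(x')d(x,x')>\nu+3\eta$$
and $B(\nu+\eta,\cdot)\ge\alpha+2\eta$ on a neighborhood of $P$. Draw $M$ independent words with independent letters, using $P_j$ on a fixed set of $nw_j+O(1)$ positions.

By Hoeffding's inequality, there is $c>0$, independent of $R$, such that each of the following has probability at most $e^{-cn}$ for large $n$:

- a given word has its type outside the neighborhood;
- a given pair of words has $\sum_{l=1}^nd(x_l,x'_l)<n(\nu+2\eta)$.

For $0<R<\min\{c/2,\eta\}$, some code avoids all these events. By the union and Bhattacharyya bounds, its maximal error probability is at most $Me^{-n(\nu+2\eta)}\le e^{-n(\nu+\eta)}$. So $(R,\alpha+\eta,\nu+\eta)\in\mathcal R$, and (6) applies.

*Converse.* We use a version of Berlekamp's zero-rate bound [15] that keeps track of compositions. It is proved in Appendix D.

**Lemma 4.** *Let $Q$ be positive. Consider synchronous codes whose lengths and sizes tend to infinity, with maximal error probability at most $e^{-n(\nu-o(1))}$. Along a subsequence, one can pick a word from each code so that the types converge to some $P$ with $Z(P)\ge\nu$.*

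If $R>0$ is achievable, apply Lemma 4 to the codes from (∗), with $\eta\to0$ slowly. By continuity, the resulting $P$ also has $B(\nu,P)\ge\alpha+R>\alpha$. ∎

**Remark 1.** Theorem 2(a) implies the converse of [1], read as excluding a triple when every $P$ is ruled out. Indeed, (2) and (3) give $R>B(\nu,P)-\alpha$, and $J(\nu,P)\le I(P,Q)$. The new bound removes the positive part in (2) and replaces $I(P,Q)$ by $J(\nu,P)$.

For a positive channel and any $0<\alpha<\max_xD(Q_x\|Q_\star)$, the bound $\overline C(\alpha,\nu)$ stays away from zero as $\nu\downarrow0$. So part (b) gives the exact capacity for all sufficiently small $\nu>0$.

**Example 1.** Take the example of [1], a BSC with crossover probability $0.11$ and $\star=0$. Here $\kappa\approx4.12$. Let $\nu=0.02$ and let $P$ be uniform. Then
$$J(\nu,P)=\log2-h(\delta_\nu)\approx0.226,\qquad B(\nu,P)\approx0.631,\qquad I(P,Q)\approx0.347.$$
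Here $h$ is the binary entropy, and $\delta_\nu\approx0.177$ has binary divergence $\nu$ from $0.11$. No other input has larger $J$, as one sees by taking $V$ to be the BSC with crossover probability $\delta_\nu$. Theorem 2(b) gives
$$C(\alpha,0.02)=\log2-h(\delta_\nu)\approx0.226\qquad\text{for }0.02<\alpha\le0.4.$$

In contrast, (1) contains every rate below $I(P,Q)$ when $0.02<\alpha\le0.28$. Hence (1) is not an inner bound for this model. The proof in [1] decodes the $K$ located blocks as one random code of length $nK$. However, two message vectors that differ in one entry produce inputs that differ in only one block, so the random coding bound for that length does not apply.

For this channel $Z(P)=2P(0)P(1)\,d(0,1)$, with $d(0,1)\approx0.469$. By part (d), no positive rate is achievable when $\nu>d(0,1)/2$. Synchronization alone remains possible for $\nu<\alpha<d(0,1)$ [1].

**Remark 2.** The reliability function cannot be avoided in Theorem 1. Consider a BSC with $\star=0$, and let $E(R)=E(R,\mathcal P_{\mathcal X})$. By (∗), achievability requires $\nu\le E(R')$ for every $R'<R$.

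Conversely, suppose $\nu<\alpha<E(R')$ for some $R'>R$. Translate an optimal code of rate $R'$ so that it contains $0^n$, and let that word mean "idle". A union bound over the $A$ blocks shows that $(R,\alpha,\nu)$ is achievable. Up to its boundary, the projection of the capacity region on the $(R,\nu)$ plane is therefore the region under $E(R)$. To our knowledge, this function is still unknown at low positive rates.

## III. System model for jointly encoded transmissions and main result

We now let every burst depend on the whole message vector $\mathbf m\in[M]^K$, so that decoding the bursts together can help. The channel, the law of $(\mathbf m,S)$ and the error criterion are unchanged. We consider two kinds of encoder.

- A *blind* encoder sends $f_i(\mathbf m)\in\mathcal X^n$ in an active block $i$. It uses no information about which other blocks are active.
- An *informed* encoder sends $f_i(\mathbf m,S)\in\mathcal X^n$ in an active block $i$.

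Define
$$g(P)=\min\{I(P,Q),\ D(Q\|Q_\star|P)-\alpha+\nu\}.$$

**Theorem 3.** *For every channel as in Section II, the capacity regions in $\Omega$ are*
$$\mathcal R^{\rm blind}=\bigcup_P\{R\le g(P),\ \alpha\le B(\nu,P)\},\qquad \mathcal R^{\rm inf}=\bigcup_P\{R\le g(P)\}.\tag{8}$$
*At every triple of $\Omega$ outside the respective region, $P_c\to0$ for every sequence of codes.*

*Proof.* **Achievability.** Both regions are closed in $\Omega$, and lowering $R$ and $\alpha$ slightly makes their inequalities strict. So assume that these hold strictly for some $P$. Put $g_t=\min\{J(t,P),\,B(t,P)-\alpha+\nu\}$. Since $g_t\to g(P)$ as $t\downarrow0$, we can fix $t\in(0,1)$ with
$$R+t\alpha<(1-t)g_t.\tag{9}$$

*Codebook generation.* Take types $P_n\to P$. Draw all the words $f_i(\mathbf m)$, or all the words $f_i(\mathbf m,S)$, independently and uniformly from $T(P_n)$.

*Decoder.* Let $k=\lceil(1-t)K\rceil$. A block $i\in S'$ *matches* the pair $(\mathbf m',S')$ if its output lies in $G_t$ of the word that this pair would send there. A pair is *accepted* if at least $k$ of its blocks match.

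In the informed case, output the unique accepted pair. In the blind case, first find the unique message vector that occurs in an accepted pair.

By Lemma 1(a) and Markov's inequality, the true pair is rejected with probability at most $Ne^{-nt}/t$.

Call $(\mathbf m',S')$ a *rival* if it differs from the true pair (informed case), or if $\mathbf m'\ne\mathbf m$ (blind case). The words of a rival are independent of the output. Given the true pair and the transmitted words, the blocks of a rival match independently. By Lemma 1(a), block $i$ matches with probability at most
$$\pi_i=\begin{cases}N^2e^{-nJ(t,P_n)},&i\in S,\\ Ne^{-nB(t,P_n)},&i\notin S.\end{cases}$$
Thus $\mu=\sum_{i=1}^A\pi_i\le Ke^{-n(g_t-o(1))}$. A set of $k$ blocks is contained in at most $A^{tK}$ sets $S'$. The probability that some rival is accepted is therefore at most
$$M^KA^{tK}\sum_{\substack{U\subset[A]\\|U|=k}}\prod_{i\in U}\pi_i\ \le\ M^KA^{tK}\Big(\frac{e\mu}k\Big)^k\ \le\ e^{nK(R+t\alpha-(1-t)g_t+o(1))}.$$
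This vanishes by (9).

The blind decoder must still find $S$. Choose $s>\nu$ with $B(s,P)>\alpha$. Having found $\mathbf m$, declare block $i$ active if its output lies in $G_s(f_i(\mathbf m))$. With the true $\mathbf m$, this rule errs in some block with probability at most $KNe^{-ns}+ANe^{-nB(s,P_n)}\to0$. In both cases the error probability averaged over codebooks vanishes, so good deterministic codes exist.

**Converse.** Take a triple outside the region. Let $\Gamma=\mathcal P_{\mathcal X}$ in the informed case, and $\Gamma=\Pi(\nu-3\eta,\alpha-3\eta)$ in the blind case. By continuity and compactness, we can fix $0<5\eta<\min\{R,\nu\}$ such that $g\le R-5\eta$ on $\Gamma$.

Call a word *weak* if its type is outside $\Gamma$. Call $(\mathbf m,S)$ *regular* if at most a fraction $\theta=\eta/\log|\mathcal X|$ of its $K$ words are weak. Let $P_i$ be the type of the word $x_i^n$ sent in block $i$. Since $g\le\log|\mathcal X|$, a regular pair satisfies
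$$\frac1K\sum_{i\in S}g(P_i)\le R-4\eta.\tag{10}$$

*Irregular pairs.* These occur only in the blind case. Fix $\mathbf m$, and let $\phi$ be the fraction of $i\in[A]$ for which $f_i(\mathbf m)$ is weak. If $\phi\le e^{-n\eta}$, Markov's inequality shows that the pair is irregular with conditional probability at most $e^{-n\eta}/\theta$.

If $\phi>e^{-n\eta}$, apply Lemma 2 with the single word $f_i(\mathbf m)$ in each block. For a weak word, Lemma 1(b) with $t=\nu-3\eta$ gives, for every $\mathcal D$,
$$e^{n\nu}Q(\mathcal D^c|f_i(\mathbf m))+e^{n\alpha}Q_\star^n(\mathcal D)\ge\tfrac12e^{2n\eta}.$$
Hence $Ae_i\ge e^{2n\eta}/4$ for these blocks, and $\sum_ie_i\ge e^{n\eta}/4$. Given $\mathbf m$, the set $S$ is then recovered with probability at most $(A+1)\exp(-e^{n\eta}/4)$.

Both bounds are uniform in $\mathbf m$. So the probability that the pair is irregular and correctly decoded tends to zero.

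*Regular pairs.* Let $p=K/A$, which is at most $1/2$ for large $n$. Define a measure of mass at most one on $\mathcal Y^n$ by
$$\widetilde Q=(1-p)Q_\star^n+\frac pN\sum_{P}[PQ]^n,$$
where the sum is over types of length $n$.

Fix a regular pair, and let $W$ be the law of the whole output given this pair. For $i\in S$, put $q_i=[P_iQ]$ if $g(P_i)=I(P_i,Q)$, and $q_i=Q_\star$ otherwise. Let $\Lambda_i=\log\big(Q(Y_i^n|x_i^n)/q_i^n(Y_i^n)\big)$.

In the first case, $\widetilde Q\ge(p/N)q_i^n$ and $\mathbb E\Lambda_i=ng(P_i)$. In the second, $\widetilde Q\ge q_i^n/2$ and $\mathbb E\Lambda_i=n(g(P_i)+\alpha-\nu)$. Since $\log(1/p)=n(\alpha-\nu)+o(1)$, both cases give, for large $n$,
$$\log\frac{Q(Y_i^n|x_i^n)}{\widetilde Q(Y_i^n)}\le\Lambda_i-\mathbb E\Lambda_i+ng(P_i)+\log\frac{4N}p .$$
The idle blocks contribute at most $(A-K)\log\frac1{1-p}\le K$ to $\log(W/\widetilde Q^A)$.

The $\Lambda_i$ are independent. Each has variance at most $cn$, with $c$ depending only on $Q$, because $z\log^2z$ is bounded on $[0,1]$ and $Q_\star>0$. By (10) and Chebyshev's inequality,
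$$W(Y^{nA})\le p^{-K}e^{nK(R-2\eta)}\,\widetilde Q^A(Y^{nA})$$
with $W$-probability at least $1-c/(nK\eta^2)$, for large $n$.

The decoding sets of the pairs are disjoint, and there are $\binom AKM^K\ge p^{-K}e^{nKR}$ pairs. Averaging over them gives
$$\mathbb P[\text{regular and correct}]\le\frac c{nK\eta^2}+e^{-2nK\eta}\to0.\qquad∎$$

**Remark 3.** Condition (1) implies $R<I(P,Q)$ and $\alpha+R<B(\nu,P)\le D(Q\|Q_\star|P)$. Hence, within $\Omega$, the region (1) lies in $\mathcal R^{\rm blind}\subseteq\mathcal R^{\rm inf}$. The gain comes from decoding before synchronizing: each block is then tested against one known word instead of $M$ words.

**Example 2.** For the channel of Example 1 and uniform $P$, we have $D(Q\|Q_\star|P)\approx0.815$. At $\nu=0.02$, a blind encoder achieves every rate below the Shannon capacity, about $0.347$, for $0.02<\alpha\le0.48$. The region (1) approaches that rate only for $\alpha<0.29$. Separate encoding never exceeds $0.226$.

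## IV. System model for a random number of transmissions and main result

In the random access model of [1], each block is active independently with probability $p=e^{-n\beta}$. An active block carries its own uniform message, encoded as in Section II. The decoder must recover the active set and all messages. Achievability and the capacity region are defined as before.

**Theorem 4.** *For $R>0$ and $0<\beta<\alpha$, Theorems 1 and 2 hold for the random access model with $\nu=\alpha-\beta$.*

*Proof.* **Achievability.** The decoder used for (6) does not need the number of active blocks. Its union bound holds with that number replaced by its mean. The shift from $(\alpha,\nu)$ to $(\alpha-\eta,\nu-\eta)$ leaves $\beta$ unchanged, so (6) holds.

**Converse.** Define $e_i$ by (5) with $p=e^{-n\beta}$. The first paragraph of Appendix B gives $P_c\le\exp(-\sum_ie_i)$. The proof of (∗) then applies with $pA$ in place of $K$. The error probability in [1] omits the outcome with no active block. This adds at most $e^{-pA}\le\exp(-e^{n\nu})$ to $P_c$, which does not affect (∗).

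The proofs of Theorems 1 and 2 use the model only through (6) and (∗). ∎

## V. Conclusion

For $R>0$ and $0<\nu<\alpha$, separately encoded bursts require exactly a synchronous code of error exponent $\nu$ whose compositions satisfy $B(\nu,P)\ge\alpha+R$, up to the boundary of the region. The capacity is single-letter under the conditions of Theorem 2(b) and (c). Evaluating it elsewhere is the classical reliability function problem under a composition constraint. Joint encoding removes the need for a decoding exponent in each block, and its capacity regions are the single-letter regions (8).

## Appendix

### A. Proof of Lemma 1

(a) We use the standard type bounds [14, Ch. 2]. There are at most $N$ conditional types. The $V$-shell of $x^n$ has probability at most $e^{-nD(V\|Q|P)}$ under $Q(\cdot|x^n)$, and at most $e^{-nD(V\|Q_\star|P)}$ under $Q_\star^n$. For fixed $y^n$, a uniform word of $T(P)$ has joint type $P\times V$ with $y^n$ with probability at most $Ne^{-nI(P,V)}$. Summing over the relevant $V$ gives the three bounds.

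(b) Let $V$ attain $B(t,P)$, and draw $Y^n$ from $V(\cdot|x^n)$. Consider
$$\log\frac{V(Y^n|x^n)}{Q(Y^n|x^n)}\qquad\text{and}\qquad\log\frac{V(Y^n|x^n)}{Q_\star^n(Y^n)}.$$
Their means are at most $nt$ and $nB(t,P)$. Their variances are at most $cn$, with $c$ depending only on $Q$. By Chebyshev's inequality, for $n\ge4c/\eta^2$ there is a set $H$ with $V(H|x^n)\ge\frac12$ on which neither exceeds its mean by more than $n\eta$. Then
$$V(H\cap\mathcal D^c|x^n)\le e^{n(t+\eta)}Q(\mathcal D^c|x^n),\qquad V(H\cap\mathcal D|x^n)\le e^{n(B(t,P)+\eta)}Q_\star^n(\mathcal D).$$
Adding the two inequalities proves the claim. ∎

### B. Proof of Lemma 2

Consider the experiment in which each block is independently active with probability $p$, with a uniform message. The state of a block is either "idle" or its message. The quantity $e_i$ is the least error probability in estimating the state of block $i$ from its output. The state–output pairs are independent across blocks, so the maximum a posteriori rule acts on each block separately. Hence any rule recovers all states with probability at most $\prod_i(1-e_i)\le\exp(-\sum_ie_i)$.

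For $p=K/A$, the number of active blocks is binomial with mode $K$. It therefore equals $K$ with probability at least $1/(A+1)$. Conditioned on this event, the experiment is the model of Section II. So the given decoder succeeds in the experiment with probability at least $P_c/(A+1)$. ∎

### C. Proof of Lemma 3

We always have $J_r\le J$. Discard the inputs with $P(x)=0$, and let $V$ attain $J_r(\nu,P)$. If $D(V\|Q|P)=\nu$, then $J_r(\nu,P)=I(P,V)\ge J(\nu,P)$ and we are done. We show that $D(V\|Q|P)<\nu$ is impossible.

In that case $V$ minimizes the convex function $I(P,V)+D(V\|Q|P)$ over all channels. It is positive. Otherwise, replacing it by $(1-\epsilon)V+\epsilon Q$ would raise the first term by at most $O(\epsilon)$ and lower the second by order $\epsilon\log(1/\epsilon)$.

Put $q=[PV]$. We have $I(P,V')\le D(V'\|q|P)$, with equality at $V'=V$. So $V$ also minimizes $D(V'\|q|P)+D(V'\|Q|P)$, which gives $V_x=\sqrt{qQ_x}/z_x$ for normalizing constants $z_x$. Averaging over $x$ yields
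$$\sqrt q=\sum_{x'}P(x')\sqrt{Q_{x'}}/z_{x'} .$$
By the definition of $u$, the function $\ell=\log(Q_x/q)$ therefore satisfies $\max\ell-\min\ell\le2u$, for each $x$.

Fix $x$ and let $\psi(s)=\log\sum_yq(y)e^{s\ell(y)}$, so that $\psi(0)=\psi(1)=0$. Its second and third derivatives are the variance and third central moment of $\ell$ under a tilted law. Hence $|\psi'''|\le2u\psi''$, and
$$e^{-2u|s-1/2|}\psi''(\tfrac12)\le\psi''(s)\le e^{2u|s-1/2|}\psi''(\tfrac12).$$
The tilted law at $s=\frac12$ is $V_x$. Integration by parts gives
$$D(V_x\|q)=\int_0^{1/2}s\,\psi''(s)\,ds\le\psi''(\tfrac12)\,\frac{e^u-1-u}{4u^2},$$
$$D(V_x\|Q_x)=\int_{1/2}^1(1-s)\,\psi''(s)\,ds\ge\psi''(\tfrac12)\,\frac{e^{-u}-1+u}{4u^2}.$$
Thus $D(V_x\|q)\le\kappa D(V_x\|Q_x)$. Averaging over $x$, we obtain $J(\nu,P)\le I(P,V)\le\kappa D(V\|Q|P)<\kappa\nu$, contrary to the hypothesis. ∎

### D. Proof of Lemma 4

We follow the Ramsey approach to zero-rate bounds, which rests on a symmetry argument of Komlós [16]; see also [17].

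Color each pair of messages $m<m'$ by the joint type $F_{mm'}$ of their words, rounded entrywise to multiples of $1/L$. By Ramsey's theorem, we may let $L\to\infty$ slowly and find $2L$ words all of whose pairs have the same color. Along a subsequence, their joint types $F_{mm'}$, $m<m'$, converge uniformly to one matrix $F$.

Let $a_j$ and $b_j$ be the empirical distributions of the $j$-th letters of the first $L$ words and the last $L$ words. Averaging joint types over pairs gives
$$\frac1n\sum_ja_jb_j^{\mathsf T}\to F,\qquad \frac1n\sum_ja_ja_j^{\mathsf T}\to\frac{F+F^{\mathsf T}}2,\qquad \frac1n\sum_jb_jb_j^{\mathsf T}\to\frac{F+F^{\mathsf T}}2 .$$
Taking traces shows that $\frac1n\sum_j\|a_j-b_j\|_2^2\to0$. Hence $F=\lim\frac1n\sum_ja_ja_j^{\mathsf T}$, which lies in the compact convex hull of $\{aa^{\mathsf T}:a\in\mathcal P_{\mathcal X}\}$. So $F$ is symmetric, and its marginal $P$ satisfies
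$$\Delta:=\sum_{x,x'}F(x,x')d(x,x')\le Z(P).$$

Take two of the selected words, $x^n$ and $\tilde x^n$. Their types tend to $P$. Let $V_{xx'}\propto\sqrt{Q_xQ_{x'}}$, so that
$$D(V_{xx'}\|Q_x)+D(V_{xx'}\|Q_{x'})=2d(x,x').$$
Since $F$ is symmetric, the product law $\prod_jV_{x_j\tilde x_j}$ has divergence $n(\Delta+o(1))$ from each of $Q(\cdot|x^n)$ and $Q(\cdot|\tilde x^n)$.

Let $\mathcal D$ be the decoding set of the first word. The Chebyshev argument of Appendix A gives, for every $\eta>0$ and large $n$,
$$e^{n(\Delta+\eta)}\big[Q(\mathcal D^c|x^n)+Q(\mathcal D|\tilde x^n)\big]\ge\tfrac12 .$$
Both probabilities are at most $e^{-n(\nu-o(1))}$. Therefore $\nu\le\Delta\le Z(P)$. ∎
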